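# Statistical tests based on Rényi entropy estimation by nonlinear diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a given covariance matrix, Rényi entropy is maximized by a multivariate Student or Pearson type II distribution. We estimate this entropy by solving the porous medium equation with the standardized empirical measure as initial condition. For $N$ independent Pearson type II observations with any given shape parameter $\eta>0$, we determine the limiting behaviour of the entropy deficit at a fixed positive time, in every dimension $m$. If $m\le3$, then $N$ times the deficit converges to an explicit Gaussian quadratic form. If $m=4$ the form is noncentral, and if $m\ge5$ the deficit is asymptotic to a positive constant times $N^{-4/m}$. Student samples with given $\nu>2$ are covered by a change of variables. For $m\le3$, and in any dimension once the sample is suitably diluted with the null density, we obtain affine invariant tests with power against $N^{-1/2}$ alternatives whose score is not a location–scatter score. The main tool is a linearization theorem for the porous medium equation near its Barenblatt profile that applies to atomic data.

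## 1 Introduction

The Rényi entropy of order $q\neq1$ of a density $u$ on $\mathbb R^m$ is

$$H_q(u)=\frac1{1-q}\log\int_{\mathbb R^m}u^q(x)\,dx. \tag{1}$$

Under a covariance constraint it is largest for a Student distribution when $m/(m+2)<q<1$, and for a Pearson type II distribution when $q>1$. The *deficit* $H_q^{\max}-H_q$ therefore measures departure from these families. Cadirci *et al.* (2025) based goodness-of-fit tests on it, using the nearest neighbour estimator of Leonenko *et al.* (2008). They reported two difficulties: the null distribution was unknown, and the power was poor even for 5000 observations, especially in the Pearson case.

The second difficulty is familiar for spacings and nearest neighbour distances of fixed order (Chibisov 1961, Schilling 1983). The deficit is quadratic near its minimum, so to see a departure of size $N^{-1/2}$ one needs an estimated deficit of order $N^{-1}$ under the null hypothesis. For Shannon entropy one can convolve the sample with a fixed Gaussian density, since this preserves the maximizers. For Rényi entropy with $q>1$, the corresponding smoothing is the porous medium equation $\partial_\tau U=\Delta U^q$, whose Barenblatt solutions are Pearson type II densities (see Remark 1 of Cadirci *et al.* 2025).

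In this paper we run that equation from the empirical measure. Let $W_N(t)$ be the deficit of the solution at a fixed time $t>0$. Under the null hypothesis we prove that

$$NW_N(t)\xrightarrow{d}\begin{cases}Q_t(Z),&m\le3,\\ Q_t(Z+b),&m=4,\end{cases}\qquad N^{4/m}W_N(t)\xrightarrow{p}Q_t(b)>0,\quad m\ge5. \tag{2}$$

Here $Q_t$ is an explicit quadratic form and $Z$ is an explicit Gaussian sequence. The shift $b$ arises in the short initial period during which the atoms merge. It corresponds to a bias proportional to $N^{-2/m}\Delta f^{1-2/m}$, where $f$ is the null density. For $m\le3$, and for larger $m$ after mixing the empirical measure with $f$, we obtain entropy tests that overcome both difficulties. These tests replace the nearest neighbour statistic, whose own distribution we do not study.

Limit theorems for nearest neighbour entropy estimators, on the scale $N^{-1/2}$, are given by Penrose and Yukich (2013), Delattre and Fournier (2017), Berrett and Samworth (2023) and Cadirci and Singull (2026). Gaussian-smoothed entropy and divergences are treated by Goldfeld *et al.* (2020) and Sreekumar *et al.* (2024), where the smoothing is linear in the sample. Power at the rate $N^{-1/2}$ is also available from tests not based on entropy, such as the smooth tests of Ducharme and Lafaye de Micheaux (2020). Our limit resembles that of the Sobolev tests of Giné (1975).

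The decay of the Rényi deficit along the flow was studied by Carrillo and Toscani (2014). The linearization at the Barenblatt profile was developed by Angenent (1988), Koch (1999) and Seis (2014, 2015); see Denzler and McCann (2005) for $q<1$. That theory starts from solutions that are close to the profile in strong norms, so it does not apply to an empirical measure. Our argument uses the gradient flow structure found by Otto (2001), and needs no regularity of the free boundary.

Section 2 collects the maximum entropy principle and the properties of the flow. Section 3 contains the linearization theorem. In Section 4 we apply it to random samples and identify the bias. In Section 5 we construct the tests and establish their power.

## 2 Maximum entropy principles and nonlinear diffusion

Fix $m\ge1$ and $\eta>0$, and put

$$q=1+1/\eta,\qquad n=m+2\eta+2,\qquad \gamma=m(q-1)+2.$$

We write $B_R$ for the open ball of radius $R$ about the origin, $B=B_1$, and $d$ for the quadratic Wasserstein distance. The letters $C,c,A$ denote positive constants that may change from line to line.

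### 2.1 Maximum entropy principle

- The *Pearson type II distribution* $P_m(a,\Sigma,\eta)$ is the law of $a+\Sigma^{1/2}\xi$, where $\xi$ has density $f(x)=c_f(1-|x|^2)_+^\eta$. The covariance matrix of $f$ is $I/n$.
- The *Student distribution* $T_m(a,\Sigma,\nu)$ is the law of $a+\Sigma^{1/2}X$, where $X$ has density proportional to $(1+|x|^2/\nu)^{-(\nu+m)/2}$. Put $\Psi(x)=x/\sqrt{\nu+|x|^2}$. Then $|\Psi(X)|^2\sim\mathrm{Beta}(m/2,\nu/2)$, so for $\nu>2$ the vector $\Psi(X)$ has density $f$ with $\eta=\nu/2-1$ (see Johnson and Vignat 2007).

For every density $u$ with finite second moments,

$$\mathcal D(u):=\tfrac12\log|n\,\mathrm{Cov}(u)|+H_q(f)-H_q(u)\ge0,$$

with equality exactly for the laws $P_m(a,\Sigma,\eta)$ (Lutwak *et al.* 2004, Johnson and Vignat 2007).

Define $\kappa>0$ by $\kappa qf^{q-1}=(1-|x|^2)_+/(2\eta)$. Then $\kappa\nabla f^q=-xf$ and $\kappa\int f^q=1/n$. The relative entropy of Newman (1984) is

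$$\mathcal E(u)=\int\mathfrak e(u)\,dx,\qquad \mathfrak e(u)=\eta\kappa(u^q-f^q)-\tfrac12(1-|x|^2)(u-f)\ge0.$$

Suppose that $u$ has mean zero and covariance $VI/n$, and put $G=\int u^q/\int f^q$. Then

$$n\mathcal E(u)=\eta(G-1)+\tfrac m2(V-1),\qquad \mathcal D(u)=\eta\log G+\tfrac m2\log V\le n\mathcal E(u). \tag{3}$$

### 2.2 The porous medium flow

For a finite measure $\mu$, let $U=U[\mu]$ be the unique non-negative solution of $\partial_\tau U=\Delta U^q$ with initial trace $\mu$ (Pierre 1982). We rescale it by

$$u_t(x)=S_t\mu(x)=e^{mt}U(\tau(t),e^tx),\qquad \tau(t)=\kappa(e^{\gamma t}-1)/\gamma. \tag{4}$$

This does not change the deficit, and it gives

$$\partial_tu=\kappa\Delta u^q+\operatorname{div}(xu). \tag{5}$$

Both $f$ and the functions $f_\delta=c_f((1+\delta)^2-|x|^2)_+^\eta$ are stationary solutions of (5). We use the following known results.

**Theorem 1.**

(1) The flow conserves mass, and $\int(S_t\mu-S_t\mu')_+\le(\mu-\mu')_+(\mathbb R^m)$.

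(2) Let $\mu$ be a probability measure and $0<t\le1$. Then $\|u_t\|_\infty\le Ct^{-m/\gamma}$, and $u_t$ is Hölder continuous with exponent $c$ and constant $Ct^{-A}$. If $\mu$ is supported in $\bar B_R$, then $u_t$ is supported in $\bar B_{R+Ct^{1/\gamma}}$.

(3) Let $\mu$ be a probability measure with finite second moments. Then $\mathcal E(u_t)$ and $d(u_t,f)$ are non-increasing. For every density $v$ with $\mathcal E(v)<\infty$ we have $d^2(v,f)\le2\mathcal E(v)$ and

$$\int_s^t\big(\mathcal E(u_r)-\mathcal E(v)\big)\,dr\le\tfrac12d^2(u_s,v),\qquad0\le s<t. \tag{6}$$

For parts (1) and (2) see Vázquez (2007). The powers of $t$ follow by scaling. The support bound follows by comparison with plane travelling waves, which shows that on $[\tau,2\tau]$ the support advances by at most $C(\tau\|U(\tau)\|_\infty^{q-1})^{1/2}$. For part (3) see Otto (2001) and Ambrosio *et al.* (2008, Chapter 11).

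By averaging over a ball of radius $h\le1$, we get $\|u_t-f\|_\infty\le Ct^{-A}h^c+Ch^{-m-1}d(u_t,f)$ for $t\le1$. Optimizing in $h$, and restarting the flow when $t>1$, gives

$$\|u_t-f\|_\infty\le C\max(1,t^{-A})\,d(\mu,f)^c\qquad\text{if }d(\mu,f)\le1. \tag{7}$$

### 2.3 The linearized operator

On $B$, put $\omega=2\eta f/(1-|x|^2)$ and

$$\mathcal L\phi=\frac{1-|x|^2}{2\eta}\Delta\phi-x\cdot\nabla\phi=\frac{\operatorname{div}(f\nabla\phi)}{\omega}.$$

This operator is symmetric on polynomials in $L^2(\omega)$ and does not raise their degree. Its eigenfunctions are the products of a homogeneous harmonic polynomial of degree $\ell$ and the Jacobi polynomial $P_k^{(\eta-1,\ell+m/2-1)}(2|x|^2-1)$. Comparing leading terms shows that the eigenvalue of $-\mathcal L$ is

$$\ell+2k+k(2k+2\ell+m-2)/\eta,$$

as in Seis (2014).

Let $\phi_1,\phi_2,\dots$ be the non-constant eigenfunctions, orthonormal in $L^2(\omega)$, with eigenvalues $\lambda_j\ge\deg\phi_j\ge1$. Put $\mathcal J=\{j:\deg\phi_j\ge3\}$. For $j\in\mathcal J$ and every polynomial $P$ of degree at most two, orthogonality gives

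$$\int\phi_jf=0,\qquad\int f\,\nabla\phi_j\cdot\nabla P=0. \tag{8}$$

We also have

$$\|\phi_j\|_{C^2(B_{1+\delta})}\le C\lambda_j^A\qquad\text{if }\lambda_j\le\delta^{-1/2}. \tag{9}$$

Indeed, Markov's inequality states that $\sup_B|\nabla P|\le p^2\sup_B|P|$ for polynomials of degree $p$. It shows that $|P|$ exceeds half its maximum on a set of $\omega$-measure at least $cp^{-A}$. By Taylor's formula it also bounds $|P|$ on $B_{1+p^{-2}}$ by $e\sup_B|P|$.

Write

$$M_j(\mu)=\int\phi_j\,d(\mu-f),\qquad\|w\|^2=\int_B\frac{w^2}{\omega},\qquad\|w\|_{-1,g}=\sup\Big\{\int\psi w:\psi\in C^1,\ \int|\nabla\psi|^2g\le1\Big\}.$$

For probability densities $g,g'$, Peyre (2018) proved that

$$d(g',g)\le2\|g'-g\|_{-1,g}. \tag{10}$$

If $g,g'$ are densities on $B$, then $\|g'-g\|_{-1,f}^2=\sum_j(M_j(g')-M_j(g))^2/\lambda_j$, because polynomials are dense in $C^1(\bar B)$.

The next identity shows that the error in linearizing (5) is exactly the relative entropy density.

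**Lemma 2.** If $\mu$ is a compactly supported probability measure, then

$$e^{\lambda_jt}M_j(u_t)=M_j(\mu)+\frac1\eta\int_0^te^{\lambda_js}\int\Delta\phi_j\;\mathfrak e(u_s)\,dx\,ds. \tag{11}$$

*Proof.* On all of $\mathbb R^m$,

$$\kappa(u^q-f^q)=\frac{\mathfrak e(u)}\eta+\frac{1-|x|^2}{2\eta}(u-f). \tag{12}$$

Test (5) against $\phi_j$, subtract the same equation for $f$, and use the polynomial identity $\mathcal L\phi_j=-\lambda_j\phi_j$. ∎

## 3 Linearization of the flow

Fix a probability measure $\pi$ on $(0,\infty)$ whose negative moments are all finite. Examples are a point mass and the density $t^{-2}e^{-1/t}$. For a sequence $y$ with $|y_j|\le C\lambda_j^A$, put

$$w_t(y)=\omega\sum_{j\ge1}e^{-\lambda_jt}y_j\phi_j,\qquad Q_t(y)=\frac n2\sum_{j\in\mathcal J}e^{-2\lambda_jt}y_j^2,\qquad Q(y)=\int Q_t(y)\,\pi(dt),$$

where $w_t(y)$ is extended by zero outside $B$.

**Theorem 3** (Linearization). Let $\sigma=\sigma_N\to0$, let $\mu_N$ be probability measures with mean zero and covariance $I/n$, and let $u_t=S_t\mu_N$. Suppose that, for some positive constants $C_0,c_0,A_0$,

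- (A1) $\mu_N$ is supported in $\bar B_{1+\sigma^{c_0}}$;
- (A2) $d^2(\mu_N,f)\le C_0\sigma$;
- (A3) $|M_j(\mu_N)|\le C_0\lambda_j^{A_0}\sigma$ whenever $\lambda_j\le\sigma^{-c_0}$.

Suppose also that $M_j(\mu_N)/\sigma\to z_j$ for each $j$, and that

$$\beta_N:=\frac1{\eta\sigma}\int_0^1\mathfrak e(u_s)\,ds$$

converges weakly to a finite measure $\beta$. Put $y_j=z_j+\int\Delta\phi_j\,d\beta$. Then

$$\frac{u_t-f}\sigma\to w_t(y)\ \text{ in }L^1\text{ for each }t>0,\qquad\frac1{\sigma^2}\int\mathcal D(u_t)\,\pi(dt)\to Q(y).$$

**Remark 4.** Condition (A2) allows the initial distance to be $\sqrt\sigma$, which is far larger than the perturbation that we compute. By (6), the mass of $\beta_N$ is at most $d^2(\mu_N,f)/(2\eta\sigma)$. Hence $\beta=0$ when $d^2(\mu_N,f)=o(\sigma)$.

*Proof of Theorem 3.* We take $N$ large throughout.

*Step 1: a barrier.* By (7) and (A2), there is $c_1>0$ such that $\|u_{t_*}-f\|_\infty\le\sigma^{c_1}$ at time $t_*=\sigma^{c_1}$. Put $\delta=\sigma^{c_2}$, where

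$$0<c_2<\min\{c_0,\ c_1/\gamma,\ c_1/\max(1,\eta)\}.$$

By (A1) and Theorem 1(2), $u_t$ is supported in $B_{1+\delta/2}$ for $t\le t_*$. On this ball $f_\delta-f\ge c\delta^{\max(1,\eta)}$, so $u_{t_*}\le f_\delta$. By Theorem 1(1),

$$\operatorname{supp}u_t\subset\bar B_{1+\delta}\ \ (t\ge0),\qquad u_t\le f_\delta\ \ (t\ge\delta). \tag{13}$$

*Step 2: a transport inequality.* The following lemma removes the mass near the free boundary. It then controls the Wasserstein distance by finitely many moments and a small multiple of the entropy.

**Lemma 5.** Let $\delta$ be small and let $u\le f_\delta$ be a probability density. There is a probability density $\tilde u$ on $B$, equal to $u$ on $B_{1-C\delta}$, such that

$$\|\tilde u-f\|^2\le C\mathcal E(u),\qquad\|u-\tilde u\|_1\le C\mathcal E(u)^{\frac{\eta+1}{\eta+2}},$$

and $|M_j(u)-M_j(\tilde u)|\le C\lambda_j^A\mathcal E(u)$ for $\lambda_j\le\delta^{-1/2}$. Moreover, if $v\ge f/2$ is a probability density on $B$ and $1\le\Lambda\le\delta^{-1/2}$, then

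$$d^2(u,v)\le\frac C\Lambda\big(\mathcal E(u)+\|v-f\|^2\big)+C\sum_{\lambda_j\le\Lambda}\big(M_j(u)-M_j(v)\big)^2+C\Lambda^A\mathcal E(u)^2. \tag{14}$$

The constants depend only on $m$ and $\eta$.

*Proof.* Put $u'=\min(u,2f)$ and $u''=u-u'$. On $B$ we have $\mathfrak e(u)=\eta\kappa f^q(z^q-1-q(z-1))$ with $z=u/f$. Outside $B$ we have $\mathfrak e(u)=\eta\kappa u^q+\frac12(|x|^2-1)u$. Since $f^2/\omega=\kappa qf^q$, it follows that

$$(u'-f)^2/\omega\le C\mathfrak e(u)\ \text{ on }B,\qquad(u'')^q+\big|1-|x|\big|\,u''\le C\mathfrak e(u)\ \text{ on }\mathbb R^m. \tag{15}$$

Because $u\le f_\delta$, the function $u''$ is at most $C\delta^\eta$ and vanishes unless $|1-|x||\le C\delta$.

For a unit vector $\vartheta$, let $M=\int u''(r\vartheta)r^{m-1}dr$. Choose $s=s(\vartheta)$ so that $\int_{1-s}^1f(r\vartheta)r^{m-1}dr=M$. Then $M\asymp s^{\eta+1}$ and $s\le C\delta$. We claim that

$$s^{\eta+2}\asymp sM\le C\int\mathfrak e(u)(r\vartheta)\,r^{m-1}dr. \tag{16}$$

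If half of the mass $M$ lies where $|r-1|\ge s$, this follows directly from (15). Otherwise Jensen's inequality gives $\int(u'')^qr^{m-1}dr\ge cM^qs^{1-q}\ge csM$, and (15) applies again.

Define $\tilde u(r\vartheta)=u'(r\vartheta)+f(r\vartheta)\mathbf 1\{r>1-s(\vartheta)\}$. The two norm bounds follow from (15), (16) and Jensen's inequality on the sphere. To pass from $u$ to $\tilde u$, move $u''$ along rays. Mass at radius $r$ travels at most $|r-1|+s\le C\delta$. By (15) and (16), the mean displacement is at most $C\mathcal E(u)$. With (9) this gives the bound on the moments, and it also gives $d^2(u,\tilde u)\le C\delta\mathcal E(u)$.

Finally, (10) and $v\ge f/2$ give

$$d^2(\tilde u,v)\le8\sum_j(M_j(\tilde u)-M_j(v))^2/\lambda_j.$$

By Bessel's inequality, the terms with $\lambda_j>\Lambda$ contribute at most $8\|\tilde u-v\|^2/\Lambda$. In the remaining terms, of which there are at most $C\Lambda^m$, replace $\tilde u$ by $u$. Since $\delta\le1/\Lambda$, we obtain (14). ∎

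*Step 3: the entropy falls to order $\sigma^2$.* Put $F(t)=\mathcal E(u_t)/\sigma^2$ and $c_3=c_2/2$. From (6) and (A2) we know only that $F(t)\le C/(\sigma t)$. We now show that

$$F(t)\le C\max(1,t^{-A}),\qquad t>0. \tag{17}$$

By (9), (11), (13), (A3) and Remark 4, we have $|M_j(u_s)|\le C\lambda_j^A\sigma$ for $s\le1$ and $\lambda_j\le\sigma^{-c_3}$. Apply (6) and (14) with $v=f$. For some constants $C_1\ge1$ and $A_1$, this gives

$$(t-s)F(t)\le C_1\Lambda^{-1}F(s)+C\Lambda^{A_1}s^{-2},\qquad\delta\le s<t\le1,\quad1\le\Lambda\le\sigma^{-c_3}.$$

Let $\sigma^{c_3/3}\le t\le1$, and put

$$t_i=\tfrac t2(1+2^{-i}),\qquad\Theta=2^{A_1+2+4/c_3},\qquad i_*=\big\lfloor\tfrac{c_3}2\log_2(1/\sigma)\big\rfloor.$$

For $0\le i<i_*$, the choice $\Lambda=4C_1\Theta2^i/t$ is admissible on the interval $[t_{i+1},t_i]$. It yields

$$F(t_i)\le\Theta^{-1}F(t_{i+1})+C2^{(A_1+1)i}t^{-A_1-3}.$$

Iterating, and using $\Theta^{-i_*}\le\sigma$ and $F(t_{i_*})\le C/(\sigma t)$, we get $F(t)\le Ct^{-A_1-3}$. For $t<\sigma^{c_3/3}$ we have $F(t)\le C/(\sigma t)\le Ct^{-1-3/c_3}$. For $t>1$ we use monotonicity. This proves (17).

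*Step 4: the limit of the entropy.* By (17), any bounded time interval away from zero contributes $O(\sigma^2)$ to (11) and to $\sigma\beta_N$. Hence

$$M_j(u_t)/\sigma\to e^{-\lambda_jt}y_j\qquad(t>0), \tag{18}$$

and $|y_j|\le C\lambda_j^A$. Write $w_t=w_t(y)$.

Let $0<s<t$, let $g\in C_c^\infty(B)$ have integral zero, and put $v=f+\sigma g$. Then $\mathcal E(v)/\sigma^2\to\frac12\|g\|^2$. Apply (14) to $u_s$, use (17) and (18), and let first $N\to\infty$ and then $\Lambda\to\infty$. This gives $\limsup\sigma^{-2}d^2(u_s,v)\le C\|w_s-g\|^2$. By (6),

$$\limsup F(t)\le\tfrac12\|g\|^2+C\|w_s-g\|^2/(t-s).$$

Letting $g\to w_s$ and then $s\uparrow t$, we obtain $\limsup F(t)\le\frac12\|w_t\|^2$.

By Lemma 5, (17) and (18), $(\tilde u_t-f)/\sigma$ converges weakly to $w_t$ in $L^2(B,1/\omega)$. Fix $R<1$. On $B_R$ we have $\tilde u_t=u_t$, and by (7),

$$\mathfrak e(u_t)=(1+o(1))(u_t-f)^2/(2\omega)$$

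uniformly there. Weak lower semicontinuity gives $\liminf F(t)\ge\frac12\int_{B_R}w_t^2/\omega$. Letting $R\uparrow1$, we conclude that

$$F(t)\to\tfrac12\|w_t\|^2=\tfrac12\sum_je^{-2\lambda_jt}y_j^2. \tag{19}$$

The same facts show that

$$\limsup\int_{B_R}\Big(\frac{u_t-f}\sigma-w_t\Big)^2\frac1\omega\le\int_{B\setminus B_R}\frac{w_t^2}\omega.$$

By the Cauchy–Schwarz inequality, $\int_{B\setminus B_R}|\tilde u_t-f|\le C\sigma(\int_{B\setminus B_R}\omega)^{1/2}$. By Lemma 5, $\|u_t-\tilde u_t\|_1=o(\sigma)$. Letting $R\uparrow1$ proves the convergence in $L^1$.

*Step 5: the deficit.* All eigenfunctions of degree one or two are harmonic, except for the radial one, $\phi_*$. By (11), the moments of the harmonic ones remain zero. Thus $u_t$ has mean zero and covariance $VI/n$ for some $V$.

Since $\lambda_*=2+m/\eta$ and $\int f\,|\nabla|x|^2|^2=4m/n$, we have

$$M_*(u_t)^2=\frac{m(m+2\eta)}{4\eta n}(V-1)^2.$$

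So $V-1=O(\sigma)$, and (3) gives $G-1=-\frac m{2\eta}(V-1)+O(\sigma^2)$. Expanding the logarithms in (3),

$$\mathcal D(u_t)=n\mathcal E(u_t)-\tfrac n2M_*(u_t)^2+O(\sigma^3).$$

By (18) and (19), $\mathcal D(u_t)/\sigma^2\to Q_t(y)$. The bounds (3) and (17) allow us to integrate against $\pi$. ∎

## 4 Statistical estimation of Rényi entropy

Let $\xi_1,\xi_2,\dots$ be independent with density $f$. To allow for estimated parameters, let $Y_1,\dots,Y_N$ be random vectors, depending on $N$, with $\sum Y_i=0$ and $N^{-1}\sum Y_iY_i'=I/n$. We assume that

$$\max_{i\le N}|Y_i-\xi_i|=O_p(N^{-1/2}),\qquad\Big(N^{-1/2}\sum_{i=1}^N\phi_j(Y_i)\Big)_{j\in\mathcal J}\xrightarrow{d}(Z_j)_{j\in\mathcal J} \tag{20}$$

in the sense of finite-dimensional distributions. Put $Z_j=0$ for $j\notin\mathcal J$.

**Definition 6.** Let $\epsilon=\epsilon_N$ satisfy $N^{-A}\le\epsilon\le1$ for some $A$. Put

$$\mu_N=(1-\epsilon)f+\frac\epsilon N\sum_{i=1}^N\delta_{Y_i},\qquad\hat H_{N,t}=H_q(S_t\mu_N),\qquad W_N(t)=\mathcal D(S_t\mu_N).$$

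The basic case is $\epsilon=1$. When $\epsilon<1$ we say that the sample is *diluted*.

To describe the bias we need solutions with infinite mass. Let $\zeta$ be a measure with $\|\zeta\|_*:=\sup_{R\ge1}R^{-m}\zeta(B_R)<\infty$. Then $U[\zeta]$ exists for all times (Bénilan *et al.* 1984) and is unique among non-negative solutions (Dahlberg and Kenig 1984). The estimates of Bénilan *et al.* give, for $0<\tau\le R$ and any $L$,

$$\tau^{m/\gamma}\sup_{B_L}U[\zeta](\tau)+\int_{B_L}U[\zeta](\tau)\le C_{R,L}(1+\|\zeta\|_*)^A. \tag{21}$$

Consequently, if $\zeta_k\to\zeta$ vaguely and $\|\zeta_k\|_*$ is bounded, then $U[\zeta_k]\to U[\zeta]$ locally uniformly for $\tau>0$. Indeed, local Hölder estimates give compactness, and (21) identifies the initial trace of any limit because $m(q-1)<\gamma$.

Let $U_\varrho$ be the solution started from unit masses at the points of a Poisson process of intensity $\varrho$. For $m\ge3$, put

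$$\theta_{m,q}=\int_0^\infty\big(\mathbb E\,U_1(\tau,0)^q-1\big)\,d\tau,\qquad b_j=\theta_{m,q}\int_Bf^{1-2/m}\Delta\phi_j\,dx.$$

**Theorem 7.** For $m\ge3$ we have $0<\theta_{m,q}<\infty$ and $Q(b)>0$. Assume (20), and define $\sigma$ and $y$ as follows.

1. If $\epsilon N^{m/4-1}\to0$, put $\sigma=\epsilon N^{-1/2}$ and $y=Z$. This includes $\epsilon=1$ when $m\le3$.
2. If $\epsilon=1$ and $m=4$, put $\sigma=N^{-1/2}$ and $y=Z+b$.
3. If $\epsilon=1$ and $m\ge5$, put $\sigma=N^{-2/m}$ and $y=b$.

In each case,

$$\frac{S_t\mu_N-f}\sigma\xrightarrow{d}w_t(y)\ \text{ in }L^1\text{ for each }t>0,\qquad\frac1{\sigma^2}\int W_N(t)\,\pi(dt)\xrightarrow{d}Q(y).$$

The proof occupies the rest of this section. We work on the event $\Omega_N=\{\max_i|Y_i-\xi_i|\le N^{-2/5}\}$, whose probability tends to one, and write $\mu_N^0=N^{-1}\sum\delta_{\xi_i}$.

### 4.1 The initial Wasserstein distance

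The next lemma combines the dyadic scheme of Ajtai *et al.* (1984) with negative Sobolev norms, which Ambrosio *et al.* (2019) used for the matching problem.

**Lemma 8.** Let $g$ be a log-concave density on $[-2,2]^m$. Let $\bar k$ be the average of $N$ independent copies of a random density $k$ such that $\mathbb Ek=g$ and $\mathbb E\int k^2/g\le C2^{Jm}$. Then

$$\big(\mathbb E\|\bar k-g\|_{-1,g}^2\big)^{1/2}\le CN^{-1/2}\sum_{i=0}^J2^{i(m/2-1)}.$$

*Proof.* Put $v_{J+1}=\bar k-g$. For $0\le i\le J$, put $v_i=\sum_D(\int_Dv_{J+1})\,g\mathbf 1_D/\int_Dg$, where $D$ ranges over the dyadic subcubes of generation $i$ with positive mass. Then $v_0=0$, and $v_{i+1}-v_i$ has integral zero on each such $D$.

A log-concave probability measure whose support has diameter $h$ has Poincaré constant at most $Ch^2$ (Bobkov 1999). Applying this on each $D$ gives

$$\|v_{i+1}-v_i\|_{-1,g}^2\le C4^{-i}\int\frac{(v_{i+1}-v_i)^2}g\le C4^{-i}\int\frac{v_{i+1}^2}g.$$

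The last integral has expectation at most $C2^{im}/N$. For $i<J$ this is because $\mathrm{Var}\int_Dk\le\int_Dg$, and for $i=J$ it is the hypothesis. Now sum over $i$. ∎

Apply the lemma with $g=f$, taking for $k$ the density $f$ conditioned on the cube of generation $J$ that contains $\xi_1$. Spreading the atoms of $\epsilon\mu_N^0$ over their cubes costs at most $C\sqrt\epsilon\,2^{-J}$ in the distance $d$. By (10),

$$\big(\mathbb E\,d^2((1-\epsilon)f+\epsilon\mu_N^0,f)\big)^{1/2}\le C\sqrt\epsilon\,2^{-J}+C\epsilon N^{-1/2}\sum_{i=0}^J2^{i(m/2-1)}.$$

Take $2^{Jm}\asymp N/\epsilon$ if $m\ge3$, and $2^J\asymp N$ otherwise. Together with (20), this gives

$$d^2(\mu_N,f)=O_p\big(\epsilon(\epsilon/N)^{2/m}+\epsilon N^{-1}\log^2N\big). \tag{22}$$

### 4.2 The initial layer

**Lemma 9.** Let $m\ge3$ and $\epsilon=1$. Then $0<\theta_{m,q}<\infty$ and

$$\frac{N^{2/m}}\eta\int_0^1\mathfrak e(S_s\mu_N)\,ds\to\theta_{m,q}f^{1-2/m}\qquad\text{weakly, in probability.}$$

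*Proof.* Put $r=N^{-1/m}$, $U=U[\mu_N]$ and $\Phi(\varrho,\tau)=\mathbb EU_\varrho(\tau,0)^q$. Expectations involving the sample are restricted to $\Omega_N$.

Stationarity and the equation give $\mathbb EU_\varrho=\varrho$. By Jensen's inequality $\Phi(\varrho,\tau)\ge\varrho^q$. Moreover $\theta_{m,q}>0$, because $U_1$ is not constant. By scaling, $\Phi(\varrho,\tau)=\varrho^q\Phi(1,\varrho^{q-1+2/m}\tau)$, so

$$\int_0^\infty\big(\Phi(\varrho,\tau)-\varrho^q\big)\,d\tau=\theta_{m,q}\,\varrho^{1-2/m}. \tag{23}$$

*Times of order $r^2$.* For fixed $x$, the function $U(r^2\tau,x+r\,\cdot)$ equals $U[\zeta_x](\tau)$, where $\zeta_x=\sum_i\delta_{(Y_i-x)/r}$. Since $N^{-2/5}=o(r)$, the process $\zeta_x$ converges in law to a Poisson process of intensity $f(x)$. The limits at two distinct points are independent. Binomial tail bounds on dyadic balls show that each moment of $\|\zeta_x\|_*$ is bounded uniformly in $x$ and $N$. For $\tau\le R$, the support of $U(r^2\tau)$ lies in $B_2$ when $N$ is large.

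By (21), the variables $U(r^2\tau,x)^q$ therefore have bounded moments. They converge in law and are asymptotically pairwise independent. Computing the first two moments shows that, for continuous $\psi$,

$$\int\psi\,U(r^2\tau)^q\xrightarrow{p}\int\psi\,\Phi(f,\tau).$$

Also by (21),

$$\mathbb E\int U(r^2\tau)^p\le C_{R,p}\,\tau^{-m(p-1)/\gamma},\qquad p\ge1,\quad\tau\le R. \tag{24}$$

For $p=q$, this bound is integrable at zero. Define $s_R$ by $\tau(s_R)=r^2R$. In (12), the term that is linear in $u_s-f$ tends weakly to zero, uniformly in $s$. Using (4), we obtain

$$\frac1{\eta r^2}\int_0^{s_R}\mathfrak e(u_s)\,ds\to\int_0^R\big(\Phi(f,\tau)-f^q\big)\,d\tau \tag{25}$$

weakly, in probability. By (6) and (22), the mass of the left side is bounded in probability, uniformly in $R$. Hence $\theta_{m,q}<\infty$.

In particular, $\int_B(\Phi(f,R)-f^q)\to0$ along some sequence $R\to\infty$. By strict convexity, along this sequence

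$$\int_B\mathbb E\,|U_{f(x)}(R,0)-f(x)|\,dx\to0. \tag{26}$$

*Later times.* Put $v=U(r^2R)$. By (6), the times after $s_R$ contribute mass at most $d^2(u_{s_R},f)/(2\eta r^2)$, and $d(u_{s_R},v)=O(r^2)$. In view of (23) and (25), it remains to prove that

$$\limsup_{N\to\infty}\,r^{-1}\mathbb E\,d(v,f)\to0\qquad\text{as }R\to\infty\text{ along the sequence.} \tag{27}$$

Let $K$ be the density proportional to $(1-|x|^2)_+^2$, and put $J(x)=xK(x)$. Write $K_h=h^{-m}K(\cdot/h)$, and likewise $J_h$. For fixed $L$, we follow the chain

$$v\ \to\ v*K_{Lr}\ \to\ \mu_N*K_{Lr}\ \to\ f*K_{Lr}\ \to\ f.$$

We use the fact that a curve of densities with $\partial g+\operatorname{div}\mathbf j=0$ has Wasserstein speed at most $(\int|\mathbf j|^2/g)^{1/2}$ (Ambrosio *et al.* 2008, Theorem 8.3.1).

(a) Since $\partial_hK_h+\operatorname{div}J_h=0$,

$$r^{-1}d(v,v*K_{Lr})\le\int_0^L\Big(\int\frac{|J_{hr}*v|^2}{K_{hr}*v}\Big)^{1/2}dh.$$

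The inner integral is at most one, because $|J|\le K$. By the local convergence above, its expectation tends to $\int_BI(f(x),R,h)\,dx$, where

$$I(\varrho,R,h)=\mathbb E\,\frac{|\mathsf J|^2}{\mathsf K},\qquad\mathsf J=(J_h*U_\varrho(R))(0),\quad\mathsf K=(K_h*U_\varrho(R))(0).$$

Adding an atom at $z$ changes $U_\varrho(R)$ by a non-negative function $D_z$ of integral at most one. This follows from Theorem 1(1) by approximation with finite configurations. The Poincaré inequality for Poisson processes (Last and Penrose 2018, Theorem 18.7), Jensen's inequality and stationarity give

$$\mathrm{Var}\int\psi\,U_\varrho(R)\le\varrho\int\mathbb E\Big(\int\psi D_z\Big)^2dz\le\varrho\int\psi^2.$$

Now $\mathbb E\mathsf K=\varrho$, $\mathbb E\mathsf J=0$ and $|\mathsf J|\le\mathsf K$. Splitting according to whether $\mathsf K\ge\varrho/2$, we get

$$I(\varrho,R,h)\le\frac2\varrho\big(\mathbb E|\mathsf J|^2+\mathrm{Var}\,\mathsf K\big)\le Ch^{-m},$$

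uniformly in $\varrho$ and $R$. We also have $I(\varrho,R,h)\le\mathbb E|\mathsf J|\le\mathbb E|U_\varrho(R,0)-\varrho|$. Since $m\ge3$, dominated convergence and (26) show that

$$\iota(R):=\int_0^\infty\Big(\int_BI(f(x),R,h)\,dx\Big)^{1/2}dh\to0.$$

For every $L$, we have $\limsup r^{-1}\mathbb Ed(v,v*K_{Lr})\le\iota(R)$.

(b) The curve $U(\tau)*K_{Lr}$ has flux $-\nabla K_{Lr}*U^q$. By the Cauchy–Schwarz inequality, its squared speed is at most

$$\int\frac{|\nabla K_{Lr}|^2}{K_{Lr}}\int U^{2q-1}=\frac C{(Lr)^2}\int U^{2q-1}.$$

By (24) with $p=2q-1$, it follows that $\mathbb Ed(v*K_{Lr},\mu_N*K_{Lr})\le C_Rr/L$.

(c) Replacing $\mu_N$ by $\mu_N^0$ costs $o(r)$. The density $f*K_{Lr}$ is log-concave. Lemma 8 with $k=K_{Lr}(\cdot-\xi_1)$, together with (10), gives

$$\mathbb Ed(\mu_N^0*K_{Lr},f*K_{Lr})\le CrL^{1-m/2}.$$

(d) The first bound in (a), applied to $f$, gives $d(f*K_{Lr},f)=o(r)$, because $\int|J_h*f|\to0$ as $h\to0$.

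Altogether, the upper limit in (27) is at most $\iota(R)+C_R/L+CL^{1-m/2}$. Let $L\to\infty$ and then $R\to\infty$. ∎

### 4.3 Proof of Theorem 7

Take $c_0$ so small that $\sigma^{-c_0}\le N^{1/5}$. Then (A1) holds on $\Omega_N$. By (9), the series $\sum_j\lambda_j^{-2A_0}NM_j(\mu_N^0)^2$ has bounded expectation when $A_0$ is large. Together with (9) and (20), this gives (A3) with a constant that is bounded in probability. By (22), the same holds for (A2).

In case 1, (22) gives $d^2(\mu_N,f)=o_p(\sigma)$, so $\beta=0$. In cases 2 and 3, Lemma 9 gives $\beta=\theta_{m,q}f^{1-2/m}$. The limit $z$ equals $Z$ in cases 1 and 2, and is zero in case 3. Along subsequences, Skorokhod's representation makes all of these quantities, including the constants, converge almost surely. Theorem 3 then applies.

It remains to show that $Q(b)>0$. Let $\phi_j$ be the radial eigenfunction of degree four. Then $\Delta\phi_j$ is a non-constant affine function of $|x|^2$, and $\kappa\int f^q\Delta\phi_j=\int f\,x\cdot\nabla\phi_j=0$ by (8). Under the density proportional to $f^p$, the mean of $|x|^2$ is $m/(m+2p\eta+2)$. This takes different values at $p=q$ and $p=1-2/m$, so $b_j\ne0$. ∎

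## 5 Hypothesis tests

Let $X_1,\dots,X_N$ be independent with a common density. In both hypotheses below, the shape parameter is given and $(a,\Sigma)$ is unknown.

1. To test $X\sim T_m(a,\Sigma,\nu)$ with $\nu>2$, put $\eta=\nu/2-1$ and $X_i^*=\Psi(\hat\Sigma^{-1/2}(X_i-\hat a))$, where $(\hat a,\hat\Sigma)$ is the Student maximum likelihood estimator.
2. To test $X\sim P_m(a,\Sigma,\eta)$ with $\eta>0$, put $X_i^*=X_i$.

The estimator $(\hat a,\hat\Sigma)$ is affine equivariant, and is efficient under the null hypothesis. For any sampling density it exists for large $N$ and converges almost surely to the unique solution of the population likelihood equations (Kent and Tyler 1991, Dudley *et al.* 2009).

Let $\bar X^*$ and $\hat C$ be the mean and covariance matrix of the empirical measure of the $X_i^*$. Put $Y_i=(n\hat C)^{-1/2}(X_i^*-\bar X^*)$, and define

$$T_N=\frac N{\epsilon^2}\int W_N(t)\,\pi(dt).$$

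An affine transformation of the data changes the $Y_i$ by an orthogonal map, which commutes with the flow. The null distribution of $T_N$ is therefore free of $(a,\Sigma)$. For $0<\alpha<1$, we reject when $T_N$ exceeds its null $(1-\alpha)$-quantile.

### 5.1 Null distribution

In the Pearson case, let $\Pi$ be the identity. In the Student case, let $\Pi$ be the orthogonal projection in $L^2(f)$ onto the complement of the functions $1$, $x_ix_l$ and $x_i\sqrt{1-|x|^2}$. In the variable $\xi=\Psi(X)$, these functions span the constants and the location–scatter scores.

**Theorem 10.** Under either null hypothesis, the limits for $\int W_N\,d\pi$ in Theorem 7 hold, where $(Z_j)_{j\in\mathcal J}$ is centred Gaussian with

$$\mathrm{Cov}(Z_i,Z_j)=\int(\Pi\phi_i)(\Pi\phi_j)\,f.$$

In particular (2) holds, and $T_N\xrightarrow{d}Q(Z)$ whenever $\epsilon N^{m/4-1}\to0$.

**Remark 11.** In the Pearson case, estimating $(a,\Sigma)$ does not alter this covariance matrix. It has one tridiagonal block for each harmonic polynomial. The block is the restriction to $\ell+2k\ge3$ of $(I-\mathbf T)/(4\eta)$, where $\mathbf T$ is the recurrence matrix of the orthonormal Jacobi polynomials with parameters $(\eta-1,\ell+m/2-1)$. Thus $Q(Z)$ is a weighted sum of independent $\chi^2_1$ variables with computable weights.

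*Proof of Theorem 10.* By invariance we take $a=0$ and $\Sigma=I$, and verify (20). In the Pearson case put $\xi_i=X_i$, and in the Student case put $\xi_i=\Psi(X_i)$.

In the Student case, the first two derivatives of $\Psi(\Sigma^{-1/2}(x-a))$ in $(a,\Sigma)$ are bounded near $(0,I)$, uniformly in $x$. Hence $\max_i|X_i^*-\xi_i|=O_p(N^{-1/2})$. The usual Taylor expansion with an efficient estimator (Durbin 1973) gives, for $j\in\mathcal J$,

$$N^{-1/2}\sum_i\phi_j(X_i^*)=N^{-1/2}\sum_i\Pi\phi_j(\xi_i)+o_p(1). \tag{28}$$

Both statements are trivial in the Pearson case.

Since $(n\hat C)^{-1/2}$ is symmetric, $Y_i=X_i^*+N^{-1/2}\nabla P_N(X_i^*)$ for a quadratic polynomial $P_N$ whose coefficients are $O_p(1)$. Replacing $X_i^*$ by $Y_i$ in (28) adds $\int f\,\nabla\phi_j\cdot\nabla P_N+o_p(1)$, and this integral vanishes by (8). The central limit theorem completes the proof. ∎

### 5.2 Statistical power

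Let $f_0$ be the null density with $(a,\Sigma)=(0,I)$. A *local alternative with score $h$* is a sequence of sampling densities $f_N$ such that $\sqrt N(\sqrt{f_N}-\sqrt{f_0})\to\frac12h\sqrt{f_0}$ in $L^2$. We regard $h$ as a function of $\xi$.

**Theorem 12.** Suppose that $\epsilon N^{m/4-1}\to0$.

1. Under a local alternative with score $h$, we have $T_N\xrightarrow{d}Q(Z+s)$, where $s_j=\int\phi_j(\Pi h)f$. The limiting power is strictly greater than $\alpha$ unless $h$ is a location–scatter score.
2. Suppose also that $\pi((0,t])>0$ for every $t>0$. Then the power tends to one against every fixed density outside the null family, provided in the Pearson case that this density has finite second moments.

**Remark 13.** The score of the shape parameter contains the term $\log(1-|\xi|^2)$. Part 1 therefore covers changes of order $N^{-1/2}$ in $\nu$ or $\eta$, which are local versions of the alternatives simulated by Cadirci *et al.* (2025).

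*Proof of Theorem 12.* For part 1, the proof of Theorem 10 gives convergence jointly with $N^{-1/2}\sum h(\xi_i)$. Le Cam's third lemma then gives the stated limit.

After diagonalizing the covariance, $Q(Z+s)$ is a sum of squares of independent, possibly degenerate, normal variables. A non-zero mean makes such a square strictly stochastically larger. Since $Q(Z)$ has a continuous law with support $[0,\infty)$, the limiting power exceeds $\alpha$ unless $s_j=0$ for all $j\in\mathcal J$.

In that event $f\,\Pi h=\omega P$ for a polynomial $P$ of degree at most two, because a finite signed measure on $\bar B$ is determined by its moments. In the Pearson case $\int\omega P=0$, so $fh=\operatorname{div}(f\nabla\tilde P)$ for a quadratic $\tilde P$. Thus $h$ is a location–scatter score. In the Student case, orthogonality of $\Pi h$ to $1$ and $x_ix_l$ forces the even part of $P$ to vanish. Orthogonality to $x_i\sqrt{1-|x|^2}$ forces the odd part to vanish. Thus $\Pi h=0$.

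For part 2, the empirical measure of the $Y_i$ converges weakly, almost surely, to a law $\mu$. We first check that $\mu\ne f$. This is immediate in the Pearson case. In the Student case, the limit $X^*$ of the transformed observation satisfies the likelihood equations

$$\mathbb EX^*X^{*\prime}=I/n,\qquad\mathbb EX^*\sqrt{1-|X^*|^2}=0.$$

If $\mu=f$, the first equation gives $X^*\sim P_m(a,I-naa',\eta)$ for some $a$. If $a\ne0$, this density is at least as large at each point with $a\cdot x>0$ as at its mirror image, and is strictly larger on a set of positive measure. That contradicts the second equation. Hence $X^*$ has density $f$ and $X$ is Student, contrary to assumption.

Choose $\psi\in C_c^\infty$ with $\int\psi\,d(\mu-f)=1$, and let $u_t=S_t\mu_N$. For $t\le1$, Theorem 1 gives $\|u_t-f\|_1\le2\epsilon$ and $\|u_t^q-f^q\|_1\le C\epsilon t^{2/\gamma-1}$. Testing (5) against $\psi$ and against $|x|^2$, we obtain

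$$\int\psi\,(u_t-f)\ge\epsilon\big(1-o(1)-Ct^{2/\gamma}\big),\qquad|V-1|\le C\epsilon t^{2/\gamma},$$

where $VI/n$ is the covariance matrix of $u_t$.

Let $v$ be the dilation of $u_t$ that has covariance $I/n$. There is $t_0>0$ such that $\int\psi\,(v-f)\ge\epsilon/2$ for all $t\le t_0$ and all large $N$. Hence $\mathcal E(v)\ge\frac12d^2(v,f)\ge c\epsilon^2$. By (3),

$$W_N(t)=\mathcal D(v)=\eta\log\big(1+n\mathcal E(v)/\eta\big)\ge c\epsilon^2,\qquad0<t\le t_0.$$

Therefore $T_N\ge cN\pi((0,t_0])\to\infty$, while the critical values remain bounded. ∎

### 5.3 Conclusion

The maximum Rényi entropy principle can yield tests with an explicit null limit and power at the parametric rate, for every given $\eta>0$ and $\nu>2$, when the entropy is estimated by the diffusion that preserves the Pearson type II family. For the undiluted sample, dimension four is critical. Below it, the nonlinear flow has the same fluctuations as its linearization. Above it, the bias created by the merging of the atoms dominates. Dilution removes this obstruction in every dimension.

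All of these limit results are asymptotic, and we have not carried out a simulation study. Our consistency result uses arbitrarily small diffusion times. Consistency against all alternatives at a single fixed time would require a backward uniqueness theorem at the Barenblatt solution, which we have not proved.

## References

Ajtai, M., Komlós, J. and Tusnády, G. (1984). On optimal matchings. *Combinatorica* 4.

Ambrosio, L., Gigli, N. and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser.

Ambrosio, L., Stra, F. and Trevisan, D. (2019). A PDE approach to a 2-dimensional matching problem. *Probab. Theory Related Fields* 173.

Angenent, S. (1988). Large time asymptotics for the porous media equation. In *Nonlinear Diffusion Equations and Their Equilibrium States I*. Springer.

Bénilan, P., Crandall, M. G. and Pierre, M. (1984). Solutions of the porous medium equation in $\mathbb R^N$ under optimal conditions on initial values. *Indiana Univ. Math. J.* 33.

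Berrett, T. B. and Samworth, R. J. (2023). Efficient functional estimation and the super-oracle phenomenon. *Ann. Statist.* 51.

Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* 27.

Cadirci, M. S., Evans, D., Leonenko, N., Makogin, V. and Seleznjev, O. (2025). Statistical tests based on Rényi entropy estimation. arXiv:2502.08654.

Cadirci, M. S. and Singull, M. (2026). Asymptotic normality and convergence rates for Tsallis entropy estimators via stabilization techniques. arXiv:2608.14553.

Carrillo, J. A. and Toscani, G. (2014). Rényi entropy and improved equilibration rates to self-similarity for nonlinear diffusion equations. *Nonlinearity* 27.

Chibisov, D. M. (1961). On the tests of fit based on sample spacings. *Theory Probab. Appl.* 6.

Dahlberg, B. E. J. and Kenig, C. E. (1984). Non-negative solutions of the porous medium equation. *Comm. Partial Differential Equations* 9.

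Delattre, S. and Fournier, N. (2017). On the Kozachenko–Leonenko entropy estimator. *J. Statist. Plann. Inference* 185.

Denzler, J. and McCann, R. J. (2005). Fast diffusion to self-similarity: complete spectrum, long-time asymptotics, and numerology. *Arch. Ration. Mech. Anal.* 175.

Ducharme, G. R. and Lafaye de Micheaux, P. (2020). A goodness-of-fit test for elliptical distributions with diagnostic capabilities. *J. Multivariate Anal.* 178.

Dudley, R. M., Sidenko, S. and Wang, Z. (2009). Differentiability of $t$-functionals of location and scatter. *Ann. Statist.* 37.

Durbin, J. (1973). Weak convergence of the sample distribution function when parameters are estimated. *Ann. Statist.* 1.

Giné, E. (1975). Invariant tests for uniformity on compact Riemannian manifolds based on Sobolev norms. *Ann. Statist.* 3.

Goldfeld, Z., Greenewald, K., Niles-Weed, J. and Polyanskiy, Y. (2020). Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inform. Theory* 66.

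Johnson, O. and Vignat, C. (2007). Some results concerning maximum Rényi entropy distributions. *Ann. Inst. H. Poincaré Probab. Statist.* 43.

Kent, J. T. and Tyler, D. E. (1991). Redescending M-estimates of multivariate location and scatter. *Ann. Statist.* 19.

Koch, H. (1999). *Non-Euclidean Singular Integrals and the Porous Medium Equation*. Habilitation thesis, Heidelberg.

Last, G. and Penrose, M. (2018). *Lectures on the Poisson Process*. Cambridge University Press.

Leonenko, N., Pronzato, L. and Savani, V. (2008). A class of Rényi information estimators for multidimensional densities. *Ann. Statist.* 36.

Lutwak, E., Yang, D. and Zhang, G. (2004). Moment-entropy inequalities. *Ann. Probab.* 32.

Newman, W. I. (1984). A Lyapunov functional for the evolution of solutions to the porous medium equation to self-similarity. I. *J. Math. Phys.* 25.

Otto, F. (2001). The geometry of dissipative evolution equations: the porous medium equation. *Comm. Partial Differential Equations* 26.

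Penrose, M. D. and Yukich, J. E. (2013). Limit theory for point processes in manifolds. *Ann. Appl. Probab.* 23.

Peyre, R. (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM Control Optim. Calc. Var.* 24.

Pierre, M. (1982). Uniqueness of the solutions of $u_t-\Delta\varphi(u)=0$ with initial datum a measure. *Nonlinear Anal.* 6.

Schilling, M. F. (1983). Goodness of fit testing in $\mathbb R^m$ based on the weighted empirical distribution of certain nearest neighbor statistics. *Ann. Statist.* 11.

Seis, C. (2014). Long-time asymptotics for the porous medium equation: the spectrum of the linearized operator. *J. Differential Equations* 256.

Seis, C. (2015). Invariant manifolds for the porous medium equation. Preprint.

Sreekumar, S., Goldfeld, Z. and Kato, K. (2024). Limit distribution theory for $f$-divergences. *IEEE Trans. Inform. Theory* 70.

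Vázquez, J. L. (2007). *The Porous Medium Equation: Mathematical Theory*. Oxford University Press.
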